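\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb,booktabs,graphicx}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\hP{\widehat{P}}
\def\tO{\widetilde{O}}
\def\cI{\mathcal{I}}
\def\cM{\mathcal{M}}

\begin{document}

\title{Time--Space Trade-offs for Offline Reinforcement Learning\\ with Stationary Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yin, Bai and Wang (2021) identified $H^2/d_m\epsilon^2$ as the episode complexity of offline reinforcement learning (RL) in tabular MDPs with horizon $H$ and stationary transitions, where $d_m$ is the smallest state-action probability under the behavior policy. Their algorithm runs in time $\tO(H^4/d_m\epsilon^2)$, which is $H$ times the size of its dataset. We prove that, already with two actions, \emph{no algorithm with $\tO(SA)$ memory is faster}, up to logarithmic factors. The bound uses no complexity assumption, and it allows random access to arbitrarily many episodes.

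The gap is governed by the total variation $\Delta\in[1,H]$ of the known rewards along the horizon, although the minimax episode complexity does not depend on $\Delta$. For large $S$, small $\epsilon$ and $A\Delta=O(H)$, we show that an algorithm with $M\ge\widetilde\Omega(SA)$ bits of memory needs
\[
\widetilde\Theta\Big(\frac{H^3}{d_m\epsilon^2}\Big(1+\frac{SA\Delta}{M}\Big)\Big)
\]
reads of the data. The upper bound comes from a variance reduction algorithm on randomly shifted dyadic grids. For stationary rewards it is sample-optimal and runs in one pass, nearly linear time and $\tO(SA)$ memory.
\end{abstract}

\section{Introduction}\label{sec:intro}

In offline reinforcement learning (offline RL), a policy must be learned from episodes logged by a fixed behavior policy $\mu$. A log can be much larger than the learner's working memory. The number of times it has to be read then matters as much as the number of episodes it must contain.

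The second of these numbers is well understood for tabular Markov Decision Processes (MDPs). \citet{yin2021} showed that stationary transitions save a factor of $H$: the episode complexity falls from $H^3/d_m\epsilon^2$ to $H^2/d_m\epsilon^2$. There is no such saving in the running time of their algorithm OPDVR. It remains $\tO(H^4/d_m\epsilon^2)$, because every logged transition is evaluated against $H$ value functions. Their Section~5 also states that OPDVR can run in one pass, with memory $O(SA)$ in the stationary case, although the algorithm as written keeps a table for each time step. We therefore ask:
\begin{quote}
\emph{Stationary transitions save a factor of $H$ in data. Can an algorithm with little memory also save that factor in time?}
\end{quote}

\paragraph{Our Contributions}
The answer depends on the rewards $r_t$, which \citet{yin2021} allow to change with the time step. Let $\Delta$ bound $1+\sum_{t<H}\|r_t-r_{t+1}\|_\infty$.
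\begin{itemize}
\item We prove that any algorithm with $M\ge SA$ bits of memory must read
\[
\Omega\Big(\frac{H^3}{d_m\epsilon^2\log H}\Big(1+\frac{S\min\{H,A\Delta\}}{M}\Big)\Big)
\]
transitions (Theorem~\ref{thm:lower}). It may read in any order and reread at will, and it is not charged for storing the rewards or the output policy. To our knowledge this is the first unconditional time lower bound in tabular RL that exceeds the sample complexity by a polynomial factor.
\item For unrestricted rewards and two actions, the running time of OPDVR therefore cannot be improved at the memory budget stated for it. Moreover, \emph{no} algorithm combines one pass, $\tO(SA)$ memory and $\tO(H^2/d_m\epsilon^2)$ episodes. At least one of the three costs must grow polynomially in $H$.
\item We give an algorithm that matches the lower bound along the whole trade-off curve whenever $A\Delta=O(H)$, and that uses the minimax number of episodes (Theorem~\ref{thm:upper}). Its running time is $\tO(H^3\Delta/d_m\epsilon^2)$, which improves on OPDVR by a factor of $H/\Delta$.
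\item The same trade-off holds with a generative model, for algorithms that write their decision rules in time order (Proposition~\ref{prop:sim}).
\end{itemize}

\begin{table}[t]
\caption{Costs for stationary transitions, up to logarithmic factors. Here $n_\star=H^2/d_m\epsilon^2$, so a dataset of minimax size holds $Hn_\star$ transitions. The parameter $k$ ranges over $1,\dots,\Delta$.}
\label{table}
\centering
\resizebox{\linewidth}{!}{
\begin{tabular}{llllll}
\toprule
Method/Analysis & Variation & Memory & Episodes $n$ & Reads & Time\\
\midrule
OPDVR \citep{yin2021} & any & $HSA$ as written & $n_\star$ & $\le H^2n_\star$ & $H^2n_\star$\\
Plug-in \citep{ren2021} & $1$ & $S^2A$ & $n_\star+SH/d_m\epsilon$ & $Hn$ & $Hn+HS^2A$\\
Theorem~\ref{thm:upper}, rereading & $\Delta$ & $SAk$ & $n_\star$ & $Hn_\star\Delta/k$ & $Hn_\star\Delta$\\
Theorem~\ref{thm:upper}, one pass & $\Delta$ & $SAk$ & $n_\star\Delta/k$ & $Hn_\star\Delta/k$ & $Hn_\star\Delta$\\
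Lower bound (Theorem~\ref{thm:lower}) & $\Delta$ & $M$ & unlimited & \multicolumn{2}{l}{$Hn_\star(1+S\min\{H,A\Delta\}/M)$}\\
\bottomrule
\end{tabular}}
\end{table}

\paragraph{Related work.}
Later work reaches the rate $H^2/d_m\epsilon^2$, plus lower-order terms, by planning in a stored empirical model \citep{ren2021,yinwang2021}. For discounted MDPs with a generative model, variance reduction attains the optimal sample complexity with $\tO(SA)$ memory \citep{sidford2018,jin2024}, and \citet{chen2026} achieve this at every accuracy. Our lower bound shows that the offline finite-horizon analogue is false when rewards vary.

The algorithm of \citet{chen2026} is the closest to ours. From it we take the dyadic snapshots, and the idea of bounding the total variance of a difference of value functions by its range times the horizon. Our two-stage structure and halving loop come from \citet{sidford2018} and \citet{yin2021}. We add random shifts of the grid, which make our bound linear in $\Delta$, and a look-ahead scheme that converts extra memory into fewer reads. Our lower bound uses the method of \citet{borodin1982}, adapted to noisy inputs and to outputs that need only be correct on average. Appendix~\ref{app:related} discusses other lower bounds.

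\paragraph{Additional paper organization}
Section~\ref{sec:prelim} defines the problem and the model of computation. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the algorithm and the lower bounds, and Section~\ref{sec:disc} describes their limits. Complete proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

An MDP has $S$ states, $A$ actions, horizon $H\ge2$, an initial distribution $d_1$, an unknown transition kernel $P$ shared by all time steps, and known deterministic rewards $r_t(s,a)\in[0,1]$. A policy $\pi$ consists of the $SH$ action distributions $\pi_t(\cdot|s)$, which we call its \emph{entries}. The notation $\tO$ hides powers of $\log(SAH/\epsilon\delta d_m)$, where $\delta$ is the failure probability.

\paragraph{Values and reward variation.}
We write $V^\pi_t$, $V^\star_t$ and $Q_t^\star$ for the usual value functions, and $v^\pi$, $v^\star$ for the values under $d_1$. All value functions and their estimates are zero for $t>H$. For $f\in\mathbb R^S$, let $Pf(s,a)$ and $\sigma_f(s,a)$ be the mean and variance of $f(s')$ for $s'\sim P(\cdot|s,a)$. For an integer $\Delta\in[1,H]$, the rewards have \emph{variation at most $\Delta$} if
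\[
1+\sum_{t=1}^{H-1}\|r_t-r_{t+1}\|_\infty\le\Delta .
\]
Stationary rewards have $\Delta=1$, and $\Delta=H$ imposes no restriction.

\subsection{Offline learning problem}
The dataset consists of the transitions $(s_t,a_t,s_{t+1})$ of $n$ independent episodes of $\mu$, addressed by episode number and time step. Let $d_t^\mu(s,a)=\P^\mu(s_t=s,a_t=a)$.

\begin{assumption}[Coverage]\label{assu}
$d^\mu_t(s,a)\ge d_m$ for all $t,s,a$.
\end{assumption}

This condition defines the problem class in Theorem~4.2 of \citet{yin2021}. We write $\cM(d_m,\Delta)$ for the instances that satisfy it and have reward variation at most $\Delta$.

\paragraph{Model of computation}
We use branching programs, the standard model for time--space trade-offs.

\begin{definition}\label{def:alg}
A \emph{$(T,M)$-algorithm} has a random string and $M$ bits of memory, initially zero. In each of $T$ steps it reads one transition, overwrites its memory, and may write policy entries on a write-only tape. The address it reads is an arbitrary function of the memory, the step number and the random string. The new memory and the output may also depend on the transition just read. All these functions may depend on the rewards, on $\mu$ and on the problem parameters. Every policy entry is written exactly once.
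\end{definition}

Computation between reads is free. A lower bound on $T$ is therefore a lower bound on the running time of any program with read-only data and $M$ bits of working memory. An algorithm that makes $p$ passes over $n$ episodes has $T=pnH$.

\section{Variance reduction with bounded memory}\label{sec:upper}

\subsection{Review: variance reduction for offline RL}
A \emph{batch of size $m$} consists of $m$ next states for every pair $(s,a)$. We obtain one by scanning $\lceil 2m/Hd_m\rceil$ episodes and using the first $m$ transitions from each pair. A batch is never stored. During the scan we accumulate the empirical means $\hP f$ of some vectors $f$ chosen in advance, at a memory cost of $SA$ numbers per vector.

OPDVR writes $PV_{t}=PW_{t}+P(V_{t}-W_{t})$ for a reference sequence $W$. It estimates the first term for all $t$ from one large batch. The factor $H$ in data is saved at this point, and $HSA$ numbers are stored. We need a way to follow $PW_t$ as $t$ decreases while holding only a few vectors.

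\subsection{Tracking a reference on shifted grids}
For a target accuracy $\epsilon$ and a large universal constant $C$, put
\[
\iota=C\log\frac{2SAH}{\delta},\quad L=\lceil\log_2H\rceil,\quad \xi=\frac{\epsilon}{48H(L+1)},\quad N=\Big\lceil\frac{2\iota}{\xi^2}\Big\rceil,\quad D_\ell=\min\{2^\ell\Delta,H\}.
\]
A \emph{grid} is given by a shift $\theta$, uniform on $\{0,\dots,2^L-1\}$. For $0\le\ell\le L$, let $t_\ell$ be the least integer $t'\ge t$ with $t'\equiv\theta\pmod{2^\ell}$. Let $t_{L+1}=t_L+2^L$, which exceeds $H$. Given approximations $W^0,\dots,W^L$ of the sequence $V^\star$, and $W^{L+1}=0$, we have
\begin{equation}\label{eq:telescope}
W^0_t=\sum_{\ell=0}^LF^\ell_t,\qquad\text{where}\quad F^\ell_t=W^\ell_{t_\ell}-W^{\ell+1}_{t_{\ell+1}}.
\end{equation}
The vector $F_t^\ell$ depends on $t$ only through $t_\ell$, so it changes once every $2^\ell$ steps.

\paragraph{The tracker}
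The \emph{tracker of width $k$} draws $G$ independent grids, where $G$ is the least odd integer above $8\iota$. For each grid and level $\ell$, it lists the vectors $F^\ell_t$ by decreasing $t_\ell$ and divides the list into groups of $k$. When a group is first needed, all its vectors are evaluated on one batch of size $D_\ell N$. Different grids and levels use different batches. For $t=H+1,\dots,2$, the tracker returns the entrywise median over the grids,
\[
z_t=\operatorname{median}\Big(\sum_{\ell=0}^L\hP F^\ell_t\Big),
\]
as its estimate of $PW^0_t$.

For $k=1$, the estimate $z_{t+1}$ uses only values at times $t+1$ and later. The tracker can then be fed its own output, which gives Algorithm~\ref{alg:one}.

\begin{algorithm}[H]
\caption{Value iteration on shifted grids}\label{alg:one}
\begin{algorithmic}[1]
\STATE Start a tracker of width $1$ with $W^0=\dots=W^L=V$, using a new batch for every group.
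\FOR{$t=H,\dots,1$}
\STATE $Q_t\leftarrow r_t+z_{t+1}$ and $V_t\leftarrow\max_aQ_t(\cdot,a)$. Emit $V_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{The two-stage procedure}
For $k>1$, the tracker needs reference values at times that the backward induction has not yet reached. Algorithm~\ref{alg:two} obtains them from cheap copies of Algorithm~\ref{alg:one} that run ahead, one for each level. Accuracy $\sqrt\Delta$ is enough for these copies. When $\Delta=H$, this is the threshold $\sqrt H$ that separates the two stages of OPDVR.

\begin{algorithm}[H]
\caption{Two-stage variance reduction with memory $\tO(SAk)$}\label{alg:two}
\begin{algorithmic}[1]
\STATE Let $W^0,\dots,W^L$ be emitted by independent copies of Algorithm~\ref{alg:one} with accuracy $\sqrt\Delta$. Feed them to a tracker of width $k$ and accuracy $\epsilon$. When the tracker is at time $t$, copy $\ell$ has been run down to time $\max\{1,t-k2^\ell\}$. We keep its outputs only at the level-$\ell$ grid points in $[t-k2^\ell,t+2^\ell)$.
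\STATE Set $U^{(0)}=W^0$ and $J=\lceil\log_2\sqrt\Delta\rceil+1$.
\FOR{each block $I$ of (at most) $k$ consecutive time steps, from last to first}
\STATE Advance the tracker and store $(W^0_{t+1},z_{t+1})$ for $t\in I$.
\FOR{round $j=1,\dots,J$}
\STATE On a \emph{reference batch} of size $\Delta N$, compute $y_{t+1}\leftarrow\hP(U^{(j-1)}_{t+1}-W^0_{t+1})$ for all $t\in I$.
\FOR{$t\in I$ in decreasing order}
\STATE On a new batch of size $N$, compute $Q_t\leftarrow r_t+z_{t+1}+y_{t+1}+\hP(U^{(j)}_{t+1}-U^{(j-1)}_{t+1})$.
\STATE $U^{(j)}_t\leftarrow\max_aQ_t(\cdot,a)$. If $j=J$, write the greedy rule $\pi_t$ of $Q_t$.
\ENDFOR
\ENDFOR
\STATE Discard the tables of this block, except for the vectors $U^{(j)}_{\min I}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In \emph{one-pass mode}, every batch comes from new episodes. In \emph{rereading mode}, the tracker of width $k$ uses the same batch for all groups of a given grid and level, and round $j$ uses the same reference batch in all blocks. All other batches are new.

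\subsection{Guarantee}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\epsilon\in(0,1]$ and $1\le k\le\Delta$. On every instance in $\cM(d_m,\Delta)$, Algorithm~\ref{alg:two} writes a policy with $\|V_1^\star-V^\pi_1\|_\infty\le\epsilon$ with probability at least $1-\delta$. It uses
\[
\tO(SAk)\ \text{bits of memory},\qquad \tO\Big(\frac{H^3}{d_m\epsilon^2}\cdot\frac\Delta k\Big)\ \text{reads},\qquad \tO\Big(\frac{H^3\Delta}{d_m\epsilon^2}\Big)\ \text{operations}.
\]
It needs $\tO(H^2/d_m\epsilon^2)$ episodes in rereading mode, and $\tO(H^2\Delta/kd_m\epsilon^2)$ episodes in one-pass mode.
\end{theorem}

\begin{proof}[Proof sketch]
For a \emph{fixed lag} $i$, the process $V^\star_{t+i}(s_t)$ is a supermartingale under every policy. It follows that $V^\star_{t+i}-V^\star_{t+i+2^\ell}$ has total variance $O(D_\ell H)$ along any trajectory. On a fixed grid, the lag $t_\ell-t$ changes at every step, and this argument does not apply. On a random grid the lag is uniform, so the mean squared error is an average over fixed lags. The median turns this into an error bound at every $(t,s,a)$. Batches of size $D_\ell N$ then suffice, and level $\ell$ uses $O(1+H/k2^\ell)$ of them. See Appendix~\ref{app:upper}.
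\end{proof}

\section{Time--space lower bounds}\label{sec:lower}

\subsection{Offline data}

\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let
\[
H\ge200,\quad A\ge2,\quad S\ge\frac{200H^2}{\Delta},\quad 0<d_m\le\frac1{8SA},\quad 0<\epsilon\le10^{-6},\quad M\ge SA,
\]
and let the number of episodes be arbitrary. If a $(T,M)$-algorithm achieves $v^\star-v^\pi\le\epsilon$ with probability at least $3/4$ on every instance in $\cM(d_m,\Delta)$, then
\[
T\ \ge\ \frac{c\,H^3}{d_m\epsilon^2\log H}\Big(1+\frac{S\min\{H,A\Delta\}}{M}\Big).
\]
\end{theorem}

\paragraph{Optimality of the trade-off}
Suppose $A\Delta=O(H)$, which always holds when $A$ is bounded. Theorems~\ref{thm:upper} and~\ref{thm:lower} then match up to logarithmic factors at every memory size from $\tO(SA)$ upward. At memory $\tO(SA)$ they also determine the \emph{running time}, which is $\widetilde\Theta(H^3\Delta/d_m\epsilon^2)$.

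\paragraph{Consequences for OPDVR}
Take $\Delta=H$, $A=2$ and $S\ge200H$. Some condition of this order is needed, since $\tO(S^2A)$ bits hold all transition counts. With $\tO(SA)$ memory, the time is $\widetilde\Omega(H^4/d_m\epsilon^2)$. This is the cost that \citet{yin2021} report, and it is also their cost for \emph{non-stationary} transitions. For an algorithm that makes $p$ passes over $n$ episodes, the theorem gives
\[
p\cdot n\cdot M=\widetilde\Omega\Big(H\cdot\frac{H^2}{d_m\epsilon^2}\cdot SA\Big).
\]
So one pass, $O(SA)$ words of memory and the minimax number of episodes are incompatible for general rewards. By Theorem~\ref{thm:upper} they are compatible, up to logarithmic factors, when $\Delta=O(1)$.

\begin{proof}[Proof sketch of Theorem~\ref{thm:lower}]
The MDP contains a cyclic track with a rewarded stretch that moves $\Theta(\Delta)$ times. Entering the track is worth $\Theta(H)$ only if the entry point is in phase with the current time. One row $P(\cdot|s,a)$ therefore hides $\Theta(\Delta)$ independent signs, each of which matters in a different time window. A near-optimal policy must be correlated with a vector of $R=\Theta(S\min\{H,A\Delta\})$ such signs. The behavior policy resets frequently, so the informative transitions cannot be found by searching within an episode.

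We cut the execution into epochs of $\Theta(H^3/d_m\epsilon^2\log H)$ reads. The reads of one epoch leave almost every sign nearly uniform, wherever they are made. Earlier epochs can help only through the $M$ bits of memory, which add $O(M)$ to the correlation. Hence $\Omega(R/M)$ epochs are needed. See Appendix~\ref{app:lower}.
\end{proof}

\subsection{Generative model}
Theorem~\ref{thm:lower} uses the fact that a log is not sorted by state-action pair. Sorting does not help algorithms that work through the horizon in order, as backward induction does. Call the data \emph{indexed} if every pair has a list of independent next states, and a read returns any chosen item of any list.

\begin{proposition}\label{prop:sim}
Let $H,A,S,\epsilon$ be as in Theorem~\ref{thm:lower}, with $A\Delta\le H$ and $SA\le M\le c\,SA\Delta$ for a small universal constant $c>0$. Consider a $(T,M)$-algorithm on indexed data that writes policy entries in increasing or decreasing order of $t$. If it achieves $v^\star-v^\pi\le\epsilon$ with probability at least $3/4$ on every MDP with reward variation at most $\Delta$, then
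\[
T\ge c\cdot\frac{SAH^3}{\epsilon^2}\cdot\frac{SA\Delta}{M}.
\]
\end{proposition}

Algorithm~\ref{alg:two} matches this bound as well. It writes $\pi_H,\dots,\pi_1$ in order, and on indexed data a batch of size $m$ costs $SAm$ reads.

\section{Discussions}\label{sec:disc}

\paragraph{Many actions.}
When $A\Delta\gg H$, our two bounds differ by a factor of up to $A\Delta/H$. A deterministic policy has only $SH\log_2A$ bits, so counting outputs cannot close this gap.

\paragraph{What the lower bound does not cover.}
The bound concerns read-only samples and algorithms that output a policy. It does not apply to a precomputed table of counts, or to estimating the single number $v^\star$. Also, for $k>1$ we determine the number of reads but not the number of arithmetic operations.

\paragraph{Coverage.}
\citet{yin2021} state their upper bound under a condition weaker than Assumption~\ref{assu}. Using Assumption~\ref{assu} strengthens our lower bound and narrows our upper bound. The algorithm needs it so that an episode supplies at least $Hd_m$ transitions from each pair on average.

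\section{Conclusion}

With stationary transitions, time-varying rewards do not raise the minimax episode complexity of offline RL. For algorithms with $\tO(SA)$ memory and boundedly many actions, they raise the optimal running time by a factor equal to their variation, up to logarithms. In the worst case this cancels the whole benefit of stationarity. It remains open whether estimating the optimal value is equally expensive, and whether unlimited memory permits nearly linear time for arbitrary rewards.

\appendix
\clearpage
\begin{center}{\LARGE Appendix}\end{center}

\section{More Discussion on Related Work}\label{app:related}

\paragraph{Computational lower bounds}
Query lower bounds for MDPs \citep{chenwang2017} cannot exceed the size of the input. \citet{papa2023} prove hardness of maintaining values under changes to the MDP, conditionally on a complexity hypothesis. Memory--sample lower bounds for learning \citep{shamir2014,raz2016,dagan2018} concern data read as a stream. The Borodin--Cook method allows random access, and has been applied to exact problems such as finding unique elements \citep{beame1991} and multiplying matrices \citep{abrahamson1991}.

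\paragraph{Other ingredients}
Our use of total variance follows \citet{azar2013}. Randomly shifted dyadic grids are a standard tool in geometric algorithms \citep{arora1998}. The parameter $\Delta$ resembles the variation budget of \citet{besbes2014}, but it measures known rewards within one episode.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Two deterministic lemmas}

\begin{lemma}[Total variance at a fixed lag]\label{lem:lag}
Fix $i,\ell\ge0$ and let $f_t=V^\star_{t+i}-V^\star_{t+i+2^\ell}$. For every policy $\pi$, time $h$ and state $s$,
\[
\E^\pi\Big[\sum_{t=h}^H\sigma_{f_{t+1}}(s_t,a_t)\,\Big|\,s_h=s\Big]\le4D_\ell H .
\]
\end{lemma}

\begin{proof}
For $t<H$, the Bellman equation gives
\[
\|V^\star_t-V^\star_{t+1}\|_\infty\le\|r_t-r_{t+1}\|_\infty+\|V^\star_{t+1}-V^\star_{t+2}\|_\infty .
\]
Since $\|V_H^\star\|_\infty\le1$, consecutive value functions differ by at most $\Delta$. Hence $\|f_t\|_\infty\le D_\ell$.

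For any lag $i'\ge0$, let $g^{i'}_t=V^\star_{t+i'}(s_t)-PV^\star_{t+i'+1}(s_t,a_t)$. It is nonnegative because rewards are nonnegative, and its expected sum over $t$ telescopes to at most $H$. At $(s_t,a_t)$ we have
\[
\sigma_{f_{t+1}}=\big(Pf_{t+1}^2-f_t^2\big)+\big(f_t^2-(Pf_{t+1})^2\big).
\]
The expected sum of the first term is at most $0$, as $f_{H+1}=0$. The second term is at most $2D_\ell|f_t-Pf_{t+1}|\le2D_\ell(g_t^i+g_t^{i+2^\ell})$.
\end{proof}

\begin{lemma}[Error propagation]\label{lem:prop}
Suppose that $U_t=\max_aQ_t(\cdot,a)$ and $|Q_t-r_t-PU_{t+1}|\le e_t$ for $h\le t\le H$. Suppose also that $\E^\pi[\sum_{t\ge h}e_t(s_t,a_t)\mid s_h=s]\le\mathcal E$ for all $\pi$ and $s$. Then the greedy policy $\widehat\pi$ satisfies $V^\star_h-\mathcal E\le U_h\le V^{\widehat\pi}_h+\mathcal E$. In particular, $\|U_h-V_h^\star\|_\infty\le\mathcal E$ and $\|V_h^\star-V_h^{\widehat\pi}\|_\infty\le2\mathcal E$.
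\end{lemma}

\begin{proof}
Unroll $U_t\ge r_t+PU_{t+1}-e_t$ along an optimal policy, and $U_t\le r_t+PU_{t+1}+e_t$ along $\widehat\pi$.
\end{proof}

\subsection{Concentration analysis}

Generate the episodes of a batch by first drawing an infinite list of independent next states for each pair, and then consuming the lists in order. If every pair is visited at least $m$ times, the batch consists of the first $m$ items of each list.

All accuracies that we use are at most $\sqrt H$, so every batch has $m\ge4H\iota$. Its $n'=\lceil2m/Hd_m\rceil$ episodes satisfy $n'd_m\ge8\iota$. By the Chernoff bound, a given pair is visited fewer than $n'd_m/2$ times at a given step with probability at most $e^{-\iota}$. Outside these events, every pair has at least $m$ visits. We may therefore analyze ideal batches, which are independent of each other and of the shifts.

Given the shifts, \emph{every vector evaluated on a batch is independent of that batch}:
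\begin{itemize}
\item A new batch is applied only to vectors computed before it is read.
\item The vectors of the width-$k$ tracker depend only on the copies of Algorithm~\ref{alg:one}.
\item The sequence $U^{(j-1)}-W^0$ depends only on those copies, the tracker and rounds $1,\dots,j-1$. It does not depend on the reference batches of round $j$.
\end{itemize}
Hoeffding's inequality therefore gives
\begin{equation}\label{eq:hoeff}
|(\hP-P)f|\le\|f\|_\infty\sqrt{2\iota/m}\le\|f\|_\infty\,\xi\sqrt{N/m}
\end{equation}
at each pair, with failure probability $2e^{-\iota}$. The same holds after subtracting from $f$ any vector determined by $V^\star$ and the shifts.

Define the deterministic tables
\[
v_t=\sum_{\ell=0}^L\frac1{D_\ell N}\cdot\frac1{2^\ell}\sum_{i=0}^{2^\ell-1}\sigma_{V^\star_{t+i}-V^\star_{t+i+2^\ell}},\qquad \beta_t=2\sqrt{v_t}+2(L+1)\xi .
\]
By Lemma~\ref{lem:lag}, $\E^\pi\sum_tv_{t+1}(s_t,a_t)\le4H(L+1)/N$. By Cauchy--Schwarz, for every policy and starting point,
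\begin{equation}\label{eq:beta}
\E^\pi\sum_{t=h}^H\beta_{t+1}(s_t,a_t)\le4H\sqrt{\frac{L+1}N}+2H(L+1)\xi\le6H(L+1)\xi=\frac\epsilon8 .
\end{equation}

\begin{lemma}[Tracking]\label{lem:track}
Assume \eqref{eq:hoeff}. Outside a further event of probability $HSAe^{-\iota}$, the following holds for all $t$. If $\|W^\ell_{t'}-V^\star_{t'}\|_\infty\le\sqrt\Delta$ for all $\ell$ and all $t'\ge t$, then $|z_t-PW^0_t|\le\beta_t$.
\end{lemma}

\begin{proof}
Fix $(t,s,a)$ and one grid, and put $F^{\star\ell}_t=V^\star_{t_\ell}-V^\star_{t_{\ell+1}}$. By \eqref{eq:telescope}, the error of this grid is $Y+Y'$, where
\[
Y=\sum_\ell(\hP-P)F_t^{\star\ell},\qquad Y'=\sum_\ell(\hP-P)(F^\ell_t-F_t^{\star\ell}).
\]
Each vector in $Y'$ has norm at most $2\sqrt\Delta$, and $D_\ell\ge\Delta$. So \eqref{eq:hoeff} gives $|Y'|\le2(L+1)\xi$.

Given the shift, the terms of $Y$ are independent and centered. Moreover, $t_{\ell+1}-t_\ell\in\{0,2^\ell\}$, and $t_\ell-t$ is uniform on $\{0,\dots,2^\ell-1\}$. Hence $\E Y^2\le v_t$, and $\P(|Y|>2\sqrt{v_t})\le1/4$.

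The variable $Y$ depends only on the shift and the batches of its own grid, so it is independent across grids. With probability at least $1-e^{-G/8}\ge1-e^{-\iota}$, a strict majority of the grids have $|Y|\le2\sqrt{v_t}$. The median then has error at most $\beta_t$.
\end{proof}

In total there are $\mathrm{poly}(S,A,H,\iota)$ bad events, each of probability at most $2e^{-\iota}$. For large $C$, none occurs with probability at least $1-\delta$. We assume this from now on. We keep logarithmically many bits per number, enough that rounding changes each $Q_t$ by at most $\xi$.

\subsection{Iterative update analysis}

\textbf{Algorithm~\ref{alg:one}.} Let its accuracy be $\epsilon\le\sqrt\Delta$. We claim that $\|V_h-V_h^\star\|_\infty\le\epsilon/4$ for all $h$. If this holds at all times after $h$, then Lemma~\ref{lem:track} gives $|Q_t-r_t-PV_{t+1}|\le\beta_{t+1}+\xi$ for $t\ge h$. Lemma~\ref{lem:prop} and \eqref{eq:beta} bound the error at $h$ by $\epsilon/8+H\xi\le\epsilon/4$.

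\textbf{Algorithm~\ref{alg:two}.} By the previous paragraph, all $W^\ell$ are within $\sqrt\Delta$ of $V^\star$. So $|z_t-PW_t^0|\le\beta_t$ for all $t$.

Let $u_j=\max\{1,2^{-j}\sqrt\Delta\}$. We show that $\|U^{(j)}_h-V^\star_h\|_\infty\le u_j$, by induction on $j$ and backward induction on $h$. The case $j=0$ is done. In round $j$, for $t\ge h$, inequality \eqref{eq:hoeff} bounds the error of $y_{t+1}$ by $2\xi$ and the error on the new batch by $2u_{j-1}\xi$. Including rounding,
\[
|Q_t-r_t-PU^{(j)}_{t+1}|\le\beta_{t+1}+5u_{j-1}\xi .
\]
Lemma~\ref{lem:prop} applies with
\[
\mathcal E=\epsilon/8+5Hu_{j-1}\xi\le\epsilon u_{j-1}/4\le u_j,
\]
which completes the induction. In the last round $u_{J-1}=1$, so $\mathcal E\le\epsilon/4$ and the policy is $\epsilon/2$-optimal.

\subsection{Costs}
A batch of size $m$ costs $O(m/d_m)$ reads, and $N=\tO(H^2/\epsilon^2)$.

\textbf{Reads and operations.} One level of one grid has at most $H/(k2^\ell)+3$ groups. Their batch sizes sum to at most $(H\Delta/k+3H)N\le4H\Delta N/k$. With width $1$ and accuracy $\sqrt\Delta$, this shows that each copy of Algorithm~\ref{alg:one} makes $\tO(H^3/d_m)$ reads. The batch sizes of one round sum to $\lceil H/k\rceil\Delta N+HN$. The total is $\tO(H^3\Delta/kd_m\epsilon^2)$ reads. Each read updates at most $k$ means. The remaining work is $\tO(HSA)\le\tO(H/d_m)$.

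\textbf{Memory.} The tracker holds $O(k)$ tables for each grid and level. Each copy of Algorithm~\ref{alg:one} holds $\tO(1)$ tables, and each round holds $O(k)$. This is $\tO(SAk)$ bits.

\textbf{Episodes.} In one-pass mode, the number of episodes is the number of reads divided by $H$. In rereading mode, there are $\tO(1)$ reused batches, each of size at most $HN$. The other batches have total size $\tO(HN)$. Together they need $\tO(N/d_m)$ episodes. \qed

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{The hard instances}
Put $\tau=10^6\epsilon/H\le1/H$. Suppose first that $\Delta\ge48$, and let
\[
w=\lceil2H/\Delta\rceil,\qquad K=\lfloor H/16w\rfloor,\qquad A'=\min\{A-1,w\},\qquad w'=\lfloor w/A'\rfloor .
\]
Then $w\le3H/\Delta\le H/16$, $K\ge H/32w$ and $A'w'\ge w/2$.

The states consist of the \emph{track} $\mathbb Z_H$ and $X=S-H\ge S/2$ \emph{decision states}. The actions are $0,\dots,A-1$. The distribution $\nu$ gives mass $1/64Hw$ to each track state and spreads the rest uniformly over the decision states.

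For $0\le j<K$, define a window of times and two blocks of track states:
\[
I_j=8jw+\{1,\dots,w\},\qquad C^+_j=I_j+w,\qquad C^-_j=I_j+5w .
\]
The blocks are disjoint, and each has $\nu$-mass $1/64H$. Choose disjoint sets $I_{1,j},\dots,I_{A',j}\subset I_j$ of size $w'$. Let $\cI$ be the set of triples $\kappa=(x,i,j)$, where $x$ is a decision state, $1\le i\le A'$ and $0\le j<K$. Its size $R=XA'K$ satisfies
\begin{equation}\label{eq:R}
w'R/X\ge H/64,\qquad R\le SH,\qquad R\ge S\min\{H,A\Delta\}/384 .
\end{equation}
Each $b\in\{\pm1\}^{\cI}$ defines an instance with $d_1=\nu$, as follows.
\begin{itemize}
\item In every state, action $0$ (\emph{reset}) has reward $1/2$ and next-state distribution $\nu$.
\item In a track state $z$, every other action (\emph{ride}) leads to $z+1$. Its reward at time $t$ is $1$ if $z-w\lfloor t/w\rfloor\in[0,3w)$ modulo $H$, and $0$ otherwise.
\item In a decision state $x$, an action $i\ge1$ has next-state distribution $\nu$, except that for $i\le A'$,
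\[
P(z|x,i)=(1\pm\tau b_{x,i,j})\,\nu(z)\qquad\text{for } z\in C_j^\pm .
\]
Its reward at time $t$ is $1/2$ if $i\le A'$ and $t\in\bigcup_jI_{i,j}$, and $1/2-\tau$ otherwise.
\item In every state, $\mu$ takes each nonzero action with probability $2Sd_m$. It resets with the remaining probability $1-\rho$, where $\rho=2S(A-1)d_m\le1/4$.
\end{itemize}
Neither the rewards nor $\mu$ depend on $b$. The reward variation is at most $1+H/w+H\tau\le\Delta$. Since $S\ge64Hw$, every state has $\nu(s)\ge63/64S$. Thus $d_t^\mu(s)\ge(1-\rho)\nu(s)\ge1/2S$, and the instance belongs to $\cM(d_m,\Delta)$.

\paragraph{Phases.}
The \emph{phase} of the track state $z$ at time $t$ is $z-t$ modulo $H$. Riding preserves it. Call the state \emph{good} if its phase lies in $[0,2w]$, \emph{live} if its phase lies in $(-w,3w)$, and \emph{dead} if it is not live. We use three facts.
\begin{enumerate}
\item[(F1)] Riding pays $1$ in good states and $0$ in dead states. Indeed, $z-w\lfloor t/w\rfloor$ equals the phase plus $(t\bmod w)$.
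\item[(F2)] Start from $\nu$ or from a dead state. Under any policy, the probability of visiting a live state by time $H$ is at most $1/8$. Indeed, there are at most $H$ random draws of a state, and each is live with probability at most $4w\cdot2/64Hw$.
\item[(F3)] If $t\in I_j$, then $t\le H/2$. At time $t+1$, the block $C_j^+$ is good and every other block is dead. Indeed, $C_j^+$ has phases in $[0,2w-2]$. The other blocks are its translates by nonzero multiples of $4w$ of absolute value at most $H/2-4w$.
\end{enumerate}

\paragraph{The case $\Delta<48$.}
Replace the track by two states, each of $\nu$-mass $1/64H$, at which riding is a self-loop. One is always good and forms $C_0^+$. The other is always dead and forms $C_0^-$. Riding pays $1$ and $0$ respectively. Take $K=A'=1$, $X=S-2$, $w'=\lfloor H/2\rfloor$ and $I_0=I_{1,0}=\{1,\dots,w'\}$. In decision states, action $1$ always pays $1/2$, and higher actions always pay $1/2-\tau$. The rewards are now stationary. The coverage condition, (F1)--(F3) and the first two inequalities in \eqref{eq:R} still hold.

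\subsection{Near-optimal policies are correlated with the hidden signs}
For a policy $\pi$, define $\alpha^\pi\in[-1,1]^\cI$ by
\begin{equation}\label{eq:alpha}
\alpha^\pi_{x,i,j}=\frac1{w'}\sum_{t\in I_{i,j}}\big(2\pi_t(i|x)-1\big).
\end{equation}

\begin{lemma}\label{lem:corr}
If $v^\star-v^\pi\le\epsilon$ in the instance $b$, then $\langle b,\alpha^\pi\rangle\ge0.9R$.
\end{lemma}

\begin{proof}
Recall that $v^\star-v^\pi$ is the expected sum, under $\pi$, of the nonnegative gaps $V^\star_t(s_t)-Q^\star_t(s_t,a_t)$.

\textbf{Step 1: values on the track.} Let $\bar V_t=1/2+\nu V^\star_{t+1}$ be the value of resetting, with $\bar V_{H+1}=0$. Every state has $V_t^\star\ge\bar V_t$, so $\bar V_t\ge1/2+\bar V_{t+1}$. By (F1) and backward induction, dead states have value $\bar V_t$, and riding in a dead state has gap at least $1/2$. Good states have value $H-t+1$.

Rewards exceed $1/2$ only in live states, so (F2) gives $\bar V_{t+1}\le\frac9{16}(H-t)$. For $t\le H/2$, the difference $\Gamma_t=H-t-\bar V_{t+1}$ between good and dead values therefore lies in $[H/5,H]$.

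\textbf{Step 2: gaps in decision states.} Let $t\in I_{i,j}$ and $g_t=\tau\Gamma_t/64H\in[\tau/320,\tau]$. By (F3),
\[
Q^\star_t(x,0)=\bar V_t,\qquad Q^\star_t(x,i)=\bar V_t+b_{x,i,j}\,g_t,\qquad Q_t^\star(x,a)\le\bar V_t-\tau+g_t\le\bar V_t\quad(a\ne0,i).
\]
For either value of $b_{x,i,j}$, the expected gap of $\pi$ at $(t,x)$ is thus at least
\[
\frac\tau{640}\Big(1-b_{x,i,j}\big(2\pi_t(i|x)-1\big)\Big).
\]

\textbf{Step 3: occupancy.} Since $\pi$ is $\epsilon$-optimal, it makes at most $2\epsilon$ rides in dead states in expectation. By (F2), any given step is a ride with probability at most $1/8+2\epsilon$. Every other step moves to $x$ with probability $\nu(x)\ge63/64X$. So $\P^\pi(s_t=x)\ge1/2X$ for all $t$ and $x$. Summing the gaps and using \eqref{eq:R},
\[
\epsilon\ge\frac{\tau w'}{1280X}\big(R-\langle b,\alpha^\pi\rangle\big)\ge\frac{\tau H}{81920}\Big(1-\frac{\langle b,\alpha^\pi\rangle}R\Big).
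\]
The claim follows from $\tau H=10^6\epsilon$.
\end{proof}

\subsection{What one epoch can learn}
From now on $b$ is uniformly random. Define
\[
\Phi(\alpha)=\tfrac14\langle b,\alpha\rangle-\tfrac1{16}\|\alpha\|_1,\qquad p=8\log(2H),\qquad q=\Big\lfloor\frac{H}{128\,d_m\,p\,\tau^2}\Big\rfloor .
\]
Note that $q=\Theta(H^3/d_m\epsilon^2\log H)$.

\begin{lemma}\label{lem:epoch}
Suppose that a deterministic procedure with unlimited memory makes at most $q$ adaptive reads and returns $\alpha\in[-1,1]^\cI$. Then $\E e^{\Phi(\alpha)}\le e^{R/H}$.
\end{lemma}

\begin{proof}
\textbf{Step 1: a more generous oracle.} Give each step of each episode a \emph{flag}, equal to $0$ if its action is a reset and $1$ otherwise. The flags are independent Bernoulli$(\rho)$ variables, independent of $b$. Cutting the episodes at the resets divides them into \emph{segments}. Given $b$ and the flags, the segments are independent. Each starts from $\nu$ and uses independent uniform nonzero actions.

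We answer a read at step $t$ by revealing the segments that contain $s_t$ and $s_{t+1}$. To reveal a new segment, we first uncover flags one at a time, in both directions, until we meet a zero or an end of the episode. We then disclose the contents of the segment. At most $4q$ zero flags are uncovered in total.

For $\kappa=(x,i,j)$, let $n_\kappa^\pm$ count the revealed transitions from $(x,i)$ into $C_j^\pm$. The likelihood of everything revealed is proportional to
\[
\prod_\kappa(1+\tau b_\kappa)^{n^+_\kappa}(1-\tau b_\kappa)^{n^-_\kappa}.
\]
So the signs are independent under the posterior. Their means are $\tanh(\Lambda_\kappa/2)$, where
\[
\Lambda_\kappa=\lambda(n_\kappa^+-n^-_\kappa),\qquad\lambda=\log\frac{1+\tau}{1-\tau}\in[2\tau,3\tau].
\]

\textbf{Step 2: a moment bound.} Fix $b$ and a vector $\zeta\in\{0,\pm1\}^\cI$ with $|\zeta|$ nonzero entries. We claim that
\begin{equation}\label{eq:mgf}
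\E\exp\big(p\langle\zeta,\Lambda\rangle\big)\le e^{p|\zeta|/8}.
\end{equation}
The exponent is the sum of $\phi(s,a,s')$ over the revealed transitions. Here $\phi(x,i,z)=\pm p\lambda\zeta_{x,i,j}$ for $z\in C^\pm_j$, and $\phi=0$ on all other transitions.

Since $H\ge200$, we have $4\tau\le p\lambda\le1$. A nonzero entry $\zeta_{x,i,j}$, with $u=p\lambda\zeta_{x,i,j}$, contributes
\[
\frac{2(\cosh u-1)+2\tau b_{x,i,j}\sinh u}{64H}\le\frac{2u^2}{64H}\le\frac{p^2\tau^2}{2H}
\]
to $\E[e^\phi\mid x,i]-1$. Define the operator $\mathcal Lf(s)=\E[e^{\phi(s,a,s')}f(s')]$, where $a$ is a uniform nonzero action. Then $\mathcal L1\le1+\psi$, where $\psi$ vanishes on the track and
\[
\psi(x)=\frac{p^2\tau^2}{2H(A-1)}\sum_{i,j}|\zeta_{x,i,j}|,\qquad \eta:=\nu\psi\le\frac{|\zeta|\,p^2\tau^2}{HS(A-1)}\le1 .
\]
Any transition enters a decision state $x$ with probability at most $\nu(x)$, and $\phi=0$ when it does. Hence $\mathcal L\psi\le\eta$, and so $\mathcal L(1+\psi)\le(1+\eta)(1+\psi)$. A segment with $l$ transitions therefore satisfies
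\[
\E e^{\sum\phi}=\nu\mathcal L^l1\le(1+\eta)^l .
\]

Let $\gamma=1-\rho\eta/(1-\rho)$, so that $\rho(1+\eta)+(1-\rho)\gamma=1$ and $e^{-2\rho\eta}\le\gamma\le1$. During the procedure, let $\Sigma$ be the current sum of $\phi$. Let $f_0$ count the uncovered zero flags, and let $f_1$ count the uncovered unit flags whose segment has not yet been disclosed. Then
\[
e^\Sigma(1+\eta)^{f_1}\gamma^{f_0}
\]
is a supermartingale. Uncovering a flag multiplies it by a factor of mean one, and disclosing a segment multiplies it by a factor of mean at most one. At the end, $f_1=0$ and $f_0\le4q$. Thus
\[
\E e^\Sigma\le e^{8q\rho\eta}\le\exp\big(16\,q\,d_m|\zeta|p^2\tau^2/H\big)\le e^{p|\zeta|/8},
\]
which is \eqref{eq:mgf}.

\textbf{Step 3: conclusion.} Condition on everything revealed. This fixes $\alpha$. If $|\Lambda_\kappa|\le1/4$, the posterior mean of $b_\kappa$ has absolute value at most $1/8$, and Hoeffding's lemma gives
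\[
\E e^{b_\kappa\alpha_\kappa/4}\le e^{|\alpha_\kappa|/32+\alpha_\kappa^2/32}\le e^{|\alpha_\kappa|/16}.
\]
Otherwise this expectation is at most $e^{1/4}<2$. Therefore
\[
\E e^{\Phi(\alpha)}\le\E\prod_\kappa\big(1+\mathbf 1\{|\Lambda_\kappa|>\tfrac14\}\big)\le\E\prod_\kappa\Big(1+e^{-p/4}\big(e^{p\Lambda_\kappa}+e^{-p\Lambda_\kappa}\big)\Big).
\]
Expand the product as a sum over $\zeta$ and apply \eqref{eq:mgf}. The result is at most
\[
(1+2e^{-p/8})^R=(1+1/H)^R\le e^{R/H}. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
The algorithm succeeds with probability at least $3/4$, and $\langle b,\alpha^\pi\rangle\ge-R$ always. Lemma~\ref{lem:corr} gives $\E\langle b,\alpha^\pi\rangle\ge0.425R$. Fix a random string for which this inequality holds.

Cut the execution into $B=\lceil T/q\rceil$ epochs of at most $q$ steps. Let $\alpha^{(h)}$ be the contribution to \eqref{eq:alpha} of the entries written in epoch $h$. Each entry is written once, so $\sum_h\alpha^{(h)}=\alpha^\pi$ and $\sum_h\|\alpha^{(h)}\|_1\le R$. Hence
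\begin{equation}\label{eq:need}
\E\sum_h\Phi(\alpha^{(h)})\ge\frac{0.425R}4-\frac R{16}>0.04R .
\end{equation}

The memory at the start of an epoch depends on the data, so Lemma~\ref{lem:epoch} does not apply to $\alpha^{(h)}$ directly. For each fixed $\omega\in\{0,1\}^M$, run epoch $h$ from memory $\omega$ on the same dataset, ignoring repeated writes of an entry. This gives a vector $\alpha^{(h,\omega)}$ to which the lemma does apply, and $\alpha^{(h)}$ is one of these vectors. By Jensen's inequality,
\[
\E\Phi(\alpha^{(h)})\le\log\sum_\omega\E e^{\Phi(\alpha^{(h,\omega)})}\le M+R/H .
\]
In the first epoch the memory is fixed, and the bound is $R/H$. Since $R/H\le S\le M$ and $H\ge200$, inequality \eqref{eq:need} gives
\[
0.04R<R/200+2(B-1)M .
\]
So the integer $B-1$ is at least $\max\{1,R/60M\}$, and $T>q\max\{1,R/60M\}$. For $\Delta\ge48$, the theorem follows from the last inequality in \eqref{eq:R}. For $\Delta<48$ it follows from $T>q$, because $SA\Delta/M<48$. \qed

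\subsection{Proof of Proposition~\ref{prop:sim}}
For small $c$, the assumptions force $\Delta\ge48$. We use the same MDPs. Since $w\ge2H/\Delta\ge2A$, we have $A'=A-1$, so $SA/4\le XA'\le M$. Put
\[
k=\Big\lceil\frac{400M}{XA'}\Big\rceil\le\frac{800M}{XA'},\qquad q'=\Big\lfloor\frac{64HM}{k\tau^2}\Big\rfloor=\Theta\Big(\frac{SAH^3}{\epsilon^2}\Big).
\]
As $K\ge\Delta/96$, we have $k\le K$ for small $c$. Divide the windows into $B=\lceil K/k\rceil$ groups of at most $k$ consecutive windows. Then $R/800M\le B\le R/200M$.

Fix a group. Consider a deterministic procedure that makes $q'$ reads and returns $\alpha\in[-1,1]^\cI$ supported on the coordinates of that group. Let $\E_0$ denote expectation when $b$ is uniform but the data are generated with the signs of this group replaced by zero. Under $\E_0$, these signs are independent of $\alpha$. Since $\cosh(a/2)\le e^{|a|/8}$ for $|a|\le1$, we get $\E_0e^{2\Phi(\alpha)}\le1$.

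For every pair, the $\chi^2$-divergence of the true next-state distribution from the modified one is at most $2k\tau^2/64H$. Repeated reads reveal nothing new. The likelihood ratio $Z$ of the reads therefore satisfies $\E_0Z^2\le(1+2k\tau^2/64H)^{q'}\le e^{2M}$. By Cauchy--Schwarz,
\[
\E e^{\Phi(\alpha)}=\E_0\big[Ze^{\Phi(\alpha)}\big]\le e^M .
\]

Suppose that $T\le Bq'$. Fix the random string as before, and cut the execution into at most $B$ epochs of $q'$ steps. Split the output by epoch and by group. The argument for \eqref{eq:need} applies to this finer splitting. Because the output is monotone in $t$, at most $2B$ of the parts are nonzero.

By Jensen's inequality, the expected maximum of $\max\{\Phi,0\}$ over all epochs, groups and starting memories is at most $\log(1+B^22^Me^M)\le3M$, where we use $B\le H\le M$. So the left side of \eqref{eq:need} is at most $6BM\le0.03R$, a contradiction. Hence $T>Bq'\ge q'R/800M$, and \eqref{eq:R} completes the proof. \qed

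\end{document}
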